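# Multiple-Output Center-Outward Quantile Regression without Regularity: Consistency and Minimax Rates for Quantile Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical center-outward regression quantile contours of del Barrio, González-Sanz and Hallin (2022) are consistent in Pompeiu–Hausdorff distance when the conditional distributions have convex supports and densities locally bounded away from zero and infinity. We show that, for every distribution, the same contours and the corresponding regions are consistent at all but countably many orders $\tau$. We also obtain rates. Consider a light-tailed response of dimension $d\ge2$ whose conditional distribution is $\beta$-Hölder, in Wasserstein distance, in an $m$-dimensional covariate, and is otherwise arbitrary. The probability of an error larger than $\delta$, averaged over $\tau$, is at most $\delta^{-d-1}n^{-\beta/(d(\beta+m))}$, up to logarithmic factors. For fixed small $\delta$, no estimator achieves a better power of $n$.

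## 1. Introduction

### 1.1. Regression quantile contours, regular and irregular

Quantile regression (Koenker and Bassett, 1978) describes how the whole distribution of a response $Y$ varies with covariates $X$. For real-valued $Y$, its nonparametric version needs no regularity. With consistent weights (Stone, 1977), empirical conditional quantiles converge wherever the population quantile function is continuous, and a monotone function has only countably many jumps.

For responses in $\mathbb R^d$, del Barrio, González-Sanz and Hallin (2022), henceforth BGH, based quantile regression on the center-outward quantile map $\mathbf Q_\pm$ of Chernozhukov et al. (2017) and Hallin et al. (2021). The region and the contour of order $\tau$ are the images under $\mathbf Q_\pm$ of the ball and the sphere of radius $\tau$.

The main result of BGH has two parts. For arbitrary distributions, the empirical sets asymptotically lie in any neighborhood of the population ones (their Theorem 3.2). Two-sided convergence of the contours (their Theorem 3.3) is proved under their Assumption (R), which requires convex supports and local upper and lower bounds on the conditional densities. Neither part gives a rate.

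The most general two-sided result we know of is due to Segers (2022, Theorem 1.1(b)). It requires $\mathbf Q_\pm$ to be single-valued on the sphere of radius $\tau$. For $d\geq2$ this is not a generic condition, because the jumps of $\mathbf Q_\pm$ can fill hypersurfaces. For instance, $u\mapsto u+\operatorname{sign}(u_1)e_1$ is the quantile map of a distribution with two separated clusters, and it violates the condition at *every* order. Rates have been obtained, in an autoregressive setting, by González-Sanz, Hallin and Yao (2025). They concern the $L^2$ error of the map, for smooth densities on convex supports.

We prove three results, the first two for the BGH estimator itself.

1. For every distribution, contours and regions are consistent outside a countable set of orders, as in the single-output case (Theorem 3.2).
2. For bounded responses, the probability of a large error, averaged over $\tau$, obeys a finite-sample bound valid for all weights. No density and no condition on the shape of the support is needed (Theorem 3.3).
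3. With nearest-neighbor weights, this bound extends to light tails and is minimax optimal in $n$, up to logarithms (Theorem 3.4).

Two facts drive the proofs. First, at resolution $\delta$, a distribution has only $O(\delta^{-d})$ orders near which its contours can be unstable. Second, transport potentials are stable in the supremum norm, whatever the target distribution.

### 1.2. Outline of the paper

Section 2 recalls the population concepts. Section 3 describes the estimators and states the results. Section 4 discusses related work and open questions. All proofs are in the Appendix.

## 2. Nonparametric center-outward quantile regression

### 2.1. Notation

We write $\mathbb S_d$, $\overline{\mathbb S}_d$ and $\mathcal S_{d-1}$ for the open unit ball, the closed unit ball and the unit sphere of $\mathbb R^d$. The spherical uniform distribution $\mathrm U_d$ has density $\rho(u)=c_d|u|^{1-d}$ on $\mathbb S_d$, so that $\mathrm U_d(\tau\mathbb S_d)=\tau$.

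The Pompeiu–Hausdorff distance is $d_\infty$, and $W_1$, $W_\infty$ are the Wasserstein distances of orders $1$ and $\infty$. The $\ell^1$ norm is $|\cdot|_1$, and $\operatorname{osc}_A h=\sup_Ah-\inf_Ah$.

The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. in $\mathbb R^m\times\mathbb R^d$, and $\mathrm P_x$ is the distribution of $Y$ given $X=x$.

### 2.2. Conditional quantiles, regions, and contours

By McCann (1995), there is a unique convex $\varphi_x:\mathbb S_d\to\mathbb R$ with $\varphi_x(0)=0$ whose gradient pushes $\mathrm U_d$ forward to $\mathrm P_x$. We call it the *potential* of $\mathrm P_x$. The conditional quantile map is the subdifferential $\mathbf Q_\pm(\cdot|x)=\partial\varphi_x$. The region and the contour of order $\tau\in(0,1)$ are the compact sets
$$\mathbb C_\pm(\tau|x)=\partial\varphi_x(\tau\overline{\mathbb S}_d),\qquad \mathcal C_\pm(\tau|x)=\partial\varphi_x(\tau\mathcal S_{d-1}).$$

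## 3. Empirical center-outward quantile regression

### 3.1. Empirical conditional quantiles

Let $w_j(x)\ge0$, $j=1,\dots,n$, be weights that sum to one and depend only on $x,X_1,\dots,X_n$. They are *consistent* if, for all $r>1$ and every real response $Z\in L^r$, the average $\sum_jw_j(X)Z_j$ converges to $\mathrm E[Z|X]$ in $L^r$.

Let $\mathrm U_d^{(N)}$ be uniform on a grid $\mathfrak g_1,\dots,\mathfrak g_N\in\mathbb S_d$. Let $\pi^*=(\pi^*_{ij})$ be an optimal plan, for the quadratic cost, between $\mathrm U_d^{(N)}$ and
$$\mathrm P^{(n)}_x=\sum_{j=1}^nw_j(x)\,\delta_{Y_j}.$$

**Definition 3.1.** An estimator $\mathbf Q^{(n)}_\pm(\cdot|x)=\partial\varphi_x^{(n)}$, measurable in $x$ and the sample, is *admissible* if

- $\varphi_x^{(n)}:\mathbb R^d\to\mathbb R$ is convex, with Lipschitz constant at most $\max_j|Y_j|$, and
- at each $\mathfrak g_i$ it has a subgradient $T_i\in\operatorname{conv}\{Y_j:\pi^*_{ij}>0\}$.

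The BGH estimator is admissible. It interpolates such points $T_i$ by the method of Hallin et al. (2021), which produces the gradient of a convex function with values in $\operatorname{conv}\{T_1,\dots,T_N\}$.

Define $\mathbb C_\pm^{(n)}$ and $\mathcal C_\pm^{(n)}$ from $\varphi^{(n)}_x$ as in Section 2.2, and put
$$D_n(\tau|x)=\max\Big\{d_\infty\big(\mathcal C^{(n)}_\pm(\tau|x),\mathcal C_\pm(\tau|x)\big),\ d_\infty\big(\mathbb C^{(n)}_\pm(\tau|x),\mathbb C_\pm(\tau|x)\big)\Big\}.$$

### 3.2. Consistency of regression quantile regions and contours

**Theorem 3.2.** *For every distribution of $(X,Y)$, there is a countable set $E\subset(0,1)$ with the following property. Let the weights be consistent, let $N=N(n)$ be such that $\mathrm U_d^{(N)}\to\mathrm U_d$ weakly, and let the estimator be admissible. Then, for all $\tau\in(0,1)\setminus E$ and $\delta>0$,*
$$\mathbb P\big(D_n(\tau|X)>\delta\big)\longrightarrow0\qquad\text{as }n\to\infty.$$

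Under Assumption (R), the results quoted in Section 1.1 allow $E=\emptyset$. In general $E$ cannot be dropped. Take $d=1$ and $\mathrm P_x$ uniform on $[-2,-1]\cup[-\frac12,\frac12]\cup[1,2]$. The contour of order $1/3$ consists of two intervals, whereas a single-valued estimator returns at most two points.

### 3.3. Rates of convergence and minimax optimality

The error depends on the largest weight, the bias and the fineness of the grid:
$$\bar w_n=\mathrm E\max_jw_j(X),\qquad b_n=\mathrm E\sum_jw_j(X)\,W_1(\mathrm P_{X_j},\mathrm P_{X}),\qquad\gamma_N=W_\infty(\mathrm U_d^{(N)},\mathrm U_d).$$
Here $\mathrm P_X$ stands for $\mathrm P_x$ evaluated at $x=X$.

**Theorem 3.3.** *Let $d\ge2$, $n\ge2$ and $|Y|\le R$ a.s. For all weights, all grids, all admissible estimators and all $0<\delta\le R$,*
$$\int_0^1\mathbb P\big(D_n(\tau|X)>\delta\big)\,d\tau\le C_d\Big(\frac R\delta\Big)^{d+1}(\log n)^3\Big\{\Big(\bar w_n+\frac{b_n}R\Big)^{1/d}+\gamma_N\Big\},$$
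*where $C_d$ depends only on $d$.*

Now fix $\beta\in(0,1]$, $L,\alpha>0$ and $K\ge e$. Let $\mathcal P$ be the class of distributions with $X\in[0,1]^m$ such that, for all $x,x'\in[0,1]^m$,
$$W_1(\mathrm P_x,\mathrm P_{x'})\le L|x-x'|^\beta,\qquad\int\exp(|y|^\alpha)\,d\mathrm P_x(y)\le K.$$
Let $\mathcal P_0$ be the subclass with $|Y|\le1$. The conditional distributions may be discrete, singular or supported on disconnected sets, and $X$ need not have a density. Put
$$r_n=n^{-\frac{\beta}{d(\beta+m)}},\qquad d'=d-\frac m{\beta+m}\in(d-1,d).$$

**Theorem 3.4.** *Let $d\ge2$. There are constants $c,C>0$, depending only on $d,m,\beta,L,\alpha,K$, such that the following holds for all $n\ge2$.*

*(i) Use $k$-nearest-neighbor weights with $k=\lceil n^{\beta/(\beta+m)}\rceil$, and a grid with $\gamma_N\le r_n$. Then every admissible estimator satisfies, for $0<\delta\le1$,*
$$\sup_{\mathcal P}\int_0^1\mathbb P\big(D_n(\tau|X)>\delta\big)\,d\tau\le C(\log n)^C\,r_n\,\delta^{-d-1}.$$

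*(ii) Every estimator $\widehat{\mathcal C}(\tau|x)$ of the contours, admissible or not, satisfies, for $0<\delta\le1/(8\sqrt d)$,*
$$\sup_{\mathcal P_0}\int_0^1\mathbb P\Big(d_\infty\big(\widehat{\mathcal C}(\tau|X),\mathcal C_\pm(\tau|X)\big)>\delta\Big)\,d\tau\ge c\min\{1,\ r_n\,\delta^{-d'}\}.$$
*The same lower bound holds for the regions.*

In (i), $N$ can be of order $k$. Indeed, the regular grid of BGH has $\gamma_N=O(N^{-1/d})$ if it uses about $N^{1/d}$ radii and one direction in each cell of an equal-area partition of $\mathcal S_{d-1}$ with diameters of optimal order (Leopardi, 2009).

**Corollary 3.5.** *Let $d\geq2$ and $p>0$. Denote by $\mathcal R_{n,p}$ the minimax risk over $\mathcal P_0$ for the loss $\int_0^1d_\infty\big(\widehat{\mathcal C}(\tau|X),\mathcal C_\pm(\tau|X)\big)^p\,d\tau$. With constants that also depend on $p$,*
$$c\,r_n^{\min\{1,\,p/d'\}}\le\mathcal R_{n,p}\le C(\log n)^C\,r_n^{\min\{1,\,p/(d+1)\}}.$$
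*In particular, for $p\ge d+1$ the minimax rate is $r_n$ up to logarithms, and the BGH estimator attains it.*

For $p<d+1$ the two bounds do not match. For $p=1$, however, both exponents of $1/n$ are equivalent to $\beta/((\beta+m)d^2)$ as $d\to\infty$. The worst-case mean error of contours is thus governed by the *square* of the dimension.

**Remark 3.6.** The conditional distributions used for the lower bound are uniform on their supports, so they violate only the convexity requirement of Assumption (R). The proof also exhibits, for each $n$, orders at which the worst-case error probability of every estimator is at least $2^{-m-2}$. The average over $\tau$ therefore cannot be replaced by a supremum.

## 4. Some concluding remarks

### 4.1. Relation to the recent literature on the stability of optimal transportation

Stability with respect to an arbitrary target has mostly been studied in integral norms. Delalande and Mérigot (2023) bound the $L^2$ distance between potentials by $W_1^{1/2}$, for compactly supported targets and source densities bounded above and below on a convex body. Letrouit and Manole (2026) obtain a bound linear in $W_2$ for uniformly log-concave sources. For maps, see Wang and Wang (2026) and Cazelles, Pauwels and Portales (2026). Ford (2026) bounds, in the supremum norm, the distance between two potentials of one transport problem.

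The density of $\mathrm U_d$ is neither bounded nor log-concave. Moreover, interpolating the $L^2$ bounds above gives only $W_1^{1/(d+2)}$ in the supremum norm. Lemma A.2 gives $W_1^{1/d}$ up to logarithms, and also allows the source to be perturbed. Both features are needed for the optimal rate.

Several ingredients of our proofs are borrowed. Lemma A.1 uses the approximation argument of Brøndsted and Rockafellar (1965). Controlling averaged second-order errors of convex functions in a duality gap is also the approach of Wang and Wang (2026). Testing against an exponential of the unknown is a classical device of elliptic regularity theory, associated with Moser.

### 4.2. Conclusions and perspectives

Center-outward regression contours can be estimated without regularity assumptions, and the original estimator does so at the optimal rate for a fixed tolerance. Three questions remain open: the exact power of $1/\delta$, which lies between $d'$ and $d+1$; the exact logarithmic factors; and the rates under heavy tails.

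## Appendix

### A.1. Proofs for Section 3

We use two known results.

**(K1)** (Segers, 2022, Theorem 1.1(a) and Lemma 3.4.) Let $\mu_n\to\mathrm U_d$ and $\nu_n\to\mathrm P$ weakly, and let $\varphi$ be the potential of $\mathrm P$. Let $\psi_n$ be closed convex functions such that $\partial\psi_n$ contains the support of a coupling of $\mu_n$ and $\nu_n$. Then, for each compact $A\subset\mathbb S_d$ and large $n$, $\psi_n$ is finite near $A$ and $\partial\psi_n(A)$ stays in a fixed bounded set. If $u_n\to u\in\mathbb S_d$ and $y_n\in\partial\psi_n(u_n)$, all accumulation points of $(y_n)$ lie in $\partial\varphi(u)$.

In particular, the $\psi_n$ are locally equi-Lipschitz and $\nabla\psi_n\to\nabla\varphi$ a.e. By the Arzelà–Ascoli theorem,
$$\psi_n-\psi_n(0)\to\varphi\quad\text{locally uniformly on }\mathbb S_d.\tag{A.1}$$

**(K2)** (García Trillos and Slepčev, 2015, Theorem 1.1.) Let $d\ge2$, and let $\nu$ have a density bounded away from $0$ and $\infty$ on a bounded connected Lipschitz domain. With probability $1-O(k^{-2})$, the empirical measure of $k$ i.i.d. draws is within $W_\infty$ distance $C(\log k)^{3/4}k^{-1/2}$ of $\nu$ if $d=2$, and $C(k^{-1}\log k)^{1/d}$ if $d\ge3$.

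The 1-Lipschitz map $z\mapsto z-z/|z|$ pushes the density $c_d|z|^{1-d}$ on $\{1<|z|<2\}$ forward to $\mathrm U_d$. Hence there is $C=C(d)\ge2$ such that, for i.i.d. $U_j\sim\mathrm U_d$ and all $k\ge1$,
$$\mathbb P\Big(W_\infty\Big(\frac1k\sum_{j\le k}\delta_{U_j},\mathrm U_d\Big)>\varepsilon_k\Big)\le\frac Ck,\qquad\varepsilon_k=Ck^{-1/d}\log(2k).\tag{A.2}$$

The next two lemmas are proved in Section A.2.

**Lemma A.1.** *Let $0<\tau_0\le1$ and $0<\delta\le R$. There are at most $4(9R/\delta)^d$ real Borel functionals $t_i$ on the continuous convex functions on $\tau_0\overline{\mathbb S}_d$ with the following property. Let $\varphi,\psi$ be convex and $R$-Lipschitz on $\tau_0\overline{\mathbb S}_d$, with $\operatorname{osc}(\varphi-\psi)\le\eta$ there. If $\tau\in(0,\tau_0)$ and $|\tau-t_i(\varphi)|>3\eta/\delta$ for all $i$, then*
$$d_\infty\big(\partial\varphi(\tau\mathcal S_{d-1}),\partial\psi(\tau\mathcal S_{d-1})\big)\le\delta,\qquad d_\infty\big(\partial\varphi(\tau\overline{\mathbb S}_d),\partial\psi(\tau\overline{\mathbb S}_d)\big)\le\delta.$$

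**Lemma A.2.** *Let $d\ge2$ and $0<\varepsilon\le1/2$. Let $\varphi,\psi:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz. Suppose that the graphs of $\partial\varphi$ and $\partial\psi$ carry couplings of $(\mu,\nu)$ and $(\mu',\nu')$, respectively, where $\mu,\mu'$ are supported in $\overline{\mathbb S}_d$ and*
$$W_\infty(\mu,\mathrm U_d)\le\varepsilon,\qquad W_\infty(\mu',\mathrm U_d)\le\varepsilon,\qquad W_1(\nu,\nu')\le\varepsilon^d.$$
*Then $\operatorname{osc}_{\overline{\mathbb S}_d}(\varphi-\psi)\le C_d\,\varepsilon\log^2(1/\varepsilon)$.*

We also need the potential of the linear program. By complementary slackness, there are constants $c_j$ such that
$$\psi_x^{(n)}(u)=\max_{j:\,w_j(x)>0}\{\langle u,Y_j\rangle-c_j\}$$
has $Y_j$ as a subgradient at $\mathfrak g_i$ whenever $\pi^*_{ij}>0$. Thus $\partial\psi^{(n)}_x$ carries $\pi^*$. Since subdifferentials are convex sets,
$$\text{both }\partial\psi_x^{(n)}\text{ and }\partial\varphi_x^{(n)}\text{ carry the measure }\ \widehat\pi=\frac1N\sum_{i=1}^N\delta_{(\mathfrak g_i,T_i)}.\tag{A.3}$$

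**Proof of Theorem 3.2.** By (A.1), the potential depends continuously on the distribution, so $x\mapsto\varphi_x$ is measurable. Consider the random variables $t_i(\varphi_X)$ of Lemma A.1, for all rational $\tau_0,\delta\in(0,1)$ and all integers $R\ge1$. There are countably many of them, and each has countably many atoms. Let $E$ be the set of these atoms in $(0,1)$, and fix $\tau\notin E$. Almost surely, none of the variables equals $\tau$.

Apply the consistency of the weights to a countable convergence-determining class of bounded continuous functions. Every subsequence then has a further subsequence along which $\mathrm P_X^{(n)}\to\mathrm P_X$ weakly, almost surely. Work along it, fix an outcome for which both almost sure properties hold, and write $x$ for the value of $X$.

Apply (K1) to $\psi^{(n)}_x$. If gridpoints $\mathfrak g_{i_n}$ converge to a differentiability point $u$ of $\varphi_x$, then $T_{i_n}\to\nabla\varphi_x(u)$. By the extended continuous mapping theorem, the second marginal of $\widehat\pi$ converges weakly to $\mathrm P_x$. In view of (A.3), (A.1) therefore applies to $\varphi_x^{(n)}$.

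Choose a rational $\tau_0\in(\tau,1)$. On $\tau_0\overline{\mathbb S}_d$, the functions $\varphi_x$ and $\varphi_x^{(n)}$ are eventually $R$-Lipschitz for some integer $R$, and $\operatorname{osc}(\varphi^{(n)}_x-\varphi_x)\to0$. For each rational $\delta\in(0,1)$, $\tau$ is at positive distance from the finitely many $t_i(\varphi_x)$. Lemma A.1 gives $D_n(\tau|x)\le\delta$ eventually.

Every subsequence of $D_n(\tau|X)$ thus has a further subsequence tending to zero almost surely, which proves the theorem. ∎

**Proof of Theorem 3.3.** Rescaling the responses does not change the optimal plans, so assume $R=1$. Condition on $X=x$ and on $X_1,\dots,X_n$. Extend $\varphi_x$ to a convex 1-Lipschitz function on $\mathbb R^d$. On an enlarged probability space, construct $U_j\sim\mathrm U_d$ such that the pairs $(U_j,Y_j)$ are independent and
$$\mathrm E|Y_j-\nabla\varphi_x(U_j)|=W_1(\mathrm P_{X_j},\mathrm P_x).$$

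Let $k=\lfloor1/\max_jw_j\rfloor$, so that $1\le k\le n$ and $1/k\le2\max_jw_j$. The extreme points of $\{w\in[0,1/k]^n:\sum_jw_j=1\}$ are the vectors $k^{-1}\mathbf 1_A$ with $|A|=k$. Hence $w=\sum_Ap_Ak^{-1}\mathbf 1_A$ for a probability vector $(p_A)$ depending only on the weights.

Call $A$ *good* if the empirical measure of $(U_j)_{j\in A}$ is within $W_\infty$ distance $\varepsilon_k$ of $\mathrm U_d$. For good $A$, let $\pi_A$ be the empirical measure of $(U_j,\nabla\varphi_x(U_j))_{j\in A}$. Otherwise let $\pi_A=(\mathrm{Id},\nabla\varphi_x)\#\mathrm U_d$.

The mixture $\sum_Ap_A\pi_A$ is carried by $\partial\varphi_x$. Its marginals $\mu,\nu$ satisfy $W_\infty(\mu,\mathrm U_d)\le\varepsilon_k$ and
$$W_1(\nu,\mathrm P_x^{(n)})\le Z:=\sum_jw_j|Y_j-\nabla\varphi_x(U_j)|+2\sum_{A\text{ not good}}p_A.$$
By (A.2), $\mathrm EZ\le\sum_jw_jW_1(\mathrm P_{X_j},\mathrm P_x)+2C/k$.

Put $\varepsilon=\varepsilon_k+\gamma_N+Z^{1/d}\ge n^{-1/d}$. Apply Lemma A.2 to $(\varphi_x,\psi_x^{(n)})$, with the mixture and $\pi^*$. Apply it again to $(\psi_x^{(n)},\varphi_x^{(n)})$, with both couplings equal to $\widehat\pi$. This gives
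$$\eta:=\operatorname{osc}_{\overline{\mathbb S}_d}\big(\varphi_x^{(n)}-\varphi_x\big)\le C\varepsilon(\log n)^2.$$
If $\varepsilon>1/2$, this bound holds trivially because $\eta\le4$. Remove the conditioning and use Jensen's inequality:
$$\mathrm E\eta\le C(\log n)^3\big\{(\bar w_n+b_n)^{1/d}+\gamma_N\big\}.$$

By Lemma A.1 with $\tau_0=1$, the set $\{\tau:D_n(\tau|X)>\delta\}$ has Lebesgue measure at most $4(9/\delta)^d\cdot6\eta/\delta$. Fubini's theorem concludes the proof. ∎

**Proof of Theorem 3.4(i).** We first bound the bias. Let $\Delta$ be the distance from $X$ to its $k$th nearest neighbor. For $t\le\sqrt m$, partition $[0,1]^m$ into at most $Ct^{-m}$ cubes of diameter at most $t$. If $\Delta>t$, the cube containing $X$ holds at most $k$ of the exchangeable points $X,X_1,\dots,X_n$. At most $Ckt^{-m}$ of these points lie in such cubes, so $\mathbb P(\Delta>t)\le Ck/(nt^m)$. Hence $\mathrm E\Delta^m\le C(k/n)\log n$ and, since $\beta\le m$,
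$$\bar w_n+b_n\le\frac1k+C\Big(\frac{k\log n}n\Big)^{\beta/m}\le C\,r_n^d\log n.\tag{A.4}$$

Next we truncate. Let $s=n^{-2}$, $|u|\le1-s$ and $0\ne y\in\partial\varphi_x(u)$. For almost every $z$ in the ball of radius $s/4$ centered at $u+sy/(2|y|)$, monotonicity gives
$$\tfrac{3s}4|\nabla\varphi_x(z)|\ge\langle\nabla\varphi_x(z),z-u\rangle\ge\langle y,z-u\rangle\ge\tfrac s4|y|.$$
By Markov's inequality, $cs^d\le K\exp(-(|y|/3)^\alpha)$. Thus $|y|\le R:=C(\log n)^{1/\alpha}$, where we may take $R\ge1$.

Let $\tilde\varphi_x$ be the supremum of the supporting affine functions of $\varphi_x$ at points of $(1-s)\overline{\mathbb S}_d$. It is convex, $R$-Lipschitz, and equal to $\varphi_x$ on that ball. Put $\tilde{\mathrm P}_x=\nabla\tilde\varphi_x\#\mathrm U_d$. This distribution has the same regions and contours as $\mathrm P_x$ for $\tau<1-s$. By the Cauchy–Schwarz inequality, $W_1(\mathrm P_x,\tilde{\mathrm P}_x)\le CR\sqrt s=CR/n$.

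Realize $Y_j=\nabla\varphi_{X_j}(U_j)$ and $\tilde Y_j=\nabla\tilde\varphi_{X_j}(U_j)$, with i.i.d. $U_j\sim\mathrm U_d$ independent of the covariates. The two samples coincide with probability at least $1-1/n$. So the integrals to be bounded in the two models differ by at most $2/n$. Theorem 3.3, applied to the truncated model, and (A.4) give the claim. ∎

**Proof of Theorem 3.4(ii).** We hide small pieces of mass in holes of the support, and let each hole affect a different range of orders.

*Step 1: a family of potentials.* Let $M=\lfloor1/(8\sqrt d\,\delta)\rfloor\ge1$ and $s=1/(2\sqrt dM)\ge4\delta$. Define
$$\xi_{l,i}=\tfrac12\sqrt{1/d+iM^{-l}}\quad(1\le l\le d,\ 0\le i<M),\qquad f(u)=s\sum_{l,i}|u_l-\xi_{l,i}|.$$
Consider the $M^d$ vertices $v=(\xi_{1,i_1},\dots,\xi_{d,i_d})$. By base-$M$ expansion, their squared norms are the numbers $(1+jM^{-d})/4$, $0\le j<M^d$. Their norms are therefore at least $M^{-d}/8$ apart. The same separation holds for the $\xi_{l,i}$ with $l$ fixed.

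For each $v$ there is a vector $z_v$ such that
$$f(u)\ge f(v)+\langle z_v,u-v\rangle+s|u-v|_1,$$
with equality when $|u-v|_1\le M^{-d}/8$. Fix $0<t\le M^{-d}/32$. Given numbers $t_v\in[0,t]$, let
$$\varphi(u)=\chi(u)+\max\Big\{f(u),\ \max_v\big[f(v)+\langle z_v,u-v\rangle+st_v\big]\Big\},\qquad\chi(u)=\frac{d\,|u|^{1+1/d}}{2(d+1)}.$$
The affine function attached to $v$ exceeds $f$ exactly on $\{|u-v|_1<t_v\}$. These sets are disjoint and lie in $\{1/4<|u|<1\}$.

We have $|\nabla\varphi|\le1$ on $\mathbb S_d$. The map $\nabla\chi$ pushes $\mathrm U_d$ forward to the uniform distribution on $\frac12\mathbb S_d$. Since $\nabla\varphi$ is injective and $\nabla\varphi-\nabla\chi$ is piecewise constant, $\nabla\varphi\#\mathrm U_d$ is uniform on its support. For two parameter vectors $(t_v)$ and $(t'_v)$, the gradients differ on a set of $\mathrm U_d$-measure at most
$$C\sum_v|t_v^d-t_v'^{\,d}|.\tag{A.5}$$
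This bounds the total variation distance between the two distributions, and half their $W_1$ distance.

*Step 2: separation.* The intervals $\mathcal T_v=(|v|-t/(2\sqrt d),\,|v|)$ are disjoint. Let $\tau\in\mathcal T_v$ and $y_v=\nabla\chi(v)+z_v$.

Suppose $t_v\ge t/2$. The point $u=\tau v/|v|$ satisfies $|u-v|_1<t_v$, so $\nabla\varphi(u)=\nabla\chi(u)+z_v$. Moreover $|\nabla\chi(u)-\nabla\chi(v)|\le|v|-\tau\le s/32$. Hence the contour and the region of order $\tau$ both come within $s/32$ of $y_v$.

Suppose $t_v=0$. Then $\partial\varphi(v)=y_v+[-s,s]^d$. By monotonicity, an interior point of this cube is not a subgradient at any $u\ne v$. As $\tau<|v|$, the contour and the region are at distance at least $s$ from $y_v$.

Since $\delta\le s/4$, an estimate with error at most $\delta$ is at distance less than $s/2$ from $y_v$ in the first case, and more than $s/2$ in the second.

*Step 3: the regression models.* Let $X$ be uniform on $[0,1]^m$. Split this cube into $q^m$ subcubes $A$ of side $1/q$, where $q=\lceil(nM^{-d})^{1/(\beta+m)}\rceil$. For a binary array $\theta=(\theta_{A,v})$ and $x\in A$, define $\mathrm P_x$ by Step 1 with
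$$t_v(x)=\theta_{A,v}\,t\,\big(2q\operatorname{dist}(x,\partial A)\big)^{\beta/d}.$$
Each $t_v^d$ is $\beta$-Hölder on $[0,1]^m$ with constant $t^d(2q)^\beta$. By (A.5), all these models belong to $\mathcal P_0$ if $CM^dt^dq^\beta\le L$. Flipping one entry of $\theta$ changes the law of the sample by at most $1/2$ in total variation if $Cnq^{-m}t^d\le1/2$. Both conditions, and $t\le M^{-d}/32$, hold for
$$t=c\min\{r_nM^{-m/(\beta+m)},\ M^{-d}\}$$
with $c$ small. To see this, use the first term of the minimum if $n\ge M^d$. If $n<M^d$, then $q=1$ and the second term suffices.

Fix $x\in A$ with $\operatorname{dist}(x,\partial A)\ge1/(4q)$, and $\tau\in\mathcal T_v$. Then $t_v(x)\ge t/2$ if $\theta_{A,v}=1$, and $t_v(x)=0$ otherwise. By Step 2, an estimate with error at most $\delta$ at $(\tau,x)$ identifies $\theta_{A,v}$. For two arrays differing only in that entry, the probabilities of an error larger than $\delta$ therefore sum to at least $1/2$. The average of this probability over all $\theta$ is at least $1/4$.

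These pairs $(x,\tau)$ have total measure $2^{-m}M^dt/(2\sqrt d)$. Hence, for some $\theta$, the integral in the statement is at least $cM^dt\ge c\min\{1,r_n\delta^{-d'}\}$. ∎

**Proof of Corollary 3.5.** On $\mathcal P_0$ we have $D_n\le2$. By Theorem 3.4(i), the risk is at most
$$\int_0^2p\,\delta^{p-1}\min\{1,\ C(\log n)^Cr_n\delta^{-d-1}\}\,d\delta,$$
which gives the upper bound. For the lower bound, combine Markov's inequality with Theorem 3.4(ii) at $\delta=1/(8\sqrt d)$ and at $\delta=r_n^{1/d'}/(8\sqrt d)$. ∎

### A.2. Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** Let $F_\varphi(y)$ be the set of maximizers of $\langle u,y\rangle-\varphi(u)$ over $\tau_0\overline{\mathbb S}_d$. For $|u|<\tau_0$, $u\in F_\varphi(y)$ if and only if $y\in\partial\varphi(u)$. The map $F_\varphi$ is upper semicontinuous with nonempty compact convex values, so it maps compact connected sets to compact connected sets. Therefore
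$$I_\varphi(z,r)=\{|u|:\ u\in F_\varphi(y),\ |y-z|\le r\}$$
is a compact interval. Under uniform convergence of $\varphi$, its left endpoint is lower semicontinuous and its right endpoint is upper semicontinuous. Both are thus Borel functionals.

Put $r=\delta/3$ and fix an $r$-net of $R\overline{\mathbb S}_d$ with at most $(9R/\delta)^d$ points. Let the $t_i(\varphi)$ be the endpoints of $I_\varphi(z,r)$ and $I_\varphi(z,2r)$, for $z$ in the net.

Let $u\in F_\psi(y)$. Then $\varphi(u')\ge\varphi(u)+\langle y,u'-u\rangle-\eta$ for all $u'\in\tau_0\overline{\mathbb S}_d$. Choose $u'$ to minimize $\varphi(u')-\langle y,u'\rangle+r|u'-u|$ over this ball. Comparison with $u$ gives $|u'-u|\le\eta/r$. The first-order condition gives $u'\in F_\varphi(y')$ for some $y'$ with $|y'-y|\le r$. Hence
$$I_\psi(z,r)\subset I_\varphi(z,2r)+[-\eta/r,\eta/r],$$
and the same holds with $\varphi$ and $\psi$ exchanged.

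Since $\tau$ is more than $\eta/r$ away from every $t_i(\varphi)$, we get, for all $z$ in the net,
$$\tau\in I_\psi(z,r)\Rightarrow\tau\in I_\varphi(z,2r),\qquad\tau\in I_\varphi(z,r)\Rightarrow\tau\in I_\psi(z,2r).$$
For the second implication, $I_\varphi(z,r)$ extends more than $\eta/r$ on both sides of $\tau$, so the interval $I_\psi(z,2r)$ has points on both sides of $\tau$.

Now $\tau\in I_\varphi(z,r)$ means that $\partial\varphi(\tau\mathcal S_{d-1})$ comes within $r$ of $z$. Every point of either contour is within $r$ of some $z$ in the net, hence within $3r=\delta$ of the other contour. For the regions, repeat the argument with "$\tau\ge\min I$" in place of "$\tau\in I$". ∎

**Proof of Lemma A.2.** All constants depend only on $d$. The oscillation is at most $4$, so we may assume that $\varepsilon$ is small. Put
$$B=(1+\varepsilon)\overline{\mathbb S}_d,\qquad h=\varphi-\psi,\qquad H=\operatorname{osc}_Bh,\qquad\ell=\log(1/\varepsilon).$$
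Assume $H>0$, and set
$$\lambda=(2d+3)\ell/H,\qquad G=e^{\lambda h},\qquad\kappa=\lambda\varepsilon\ell.$$
It suffices to bound $\kappa$ from below by a positive constant. We suppose that $\kappa$ is small and derive a contradiction. Since $h$ is 2-Lipschitz and $\lambda\varepsilon\le\kappa$, the function $G$ varies by a bounded factor over distances $O(\varepsilon)$.

Let $a=3\sqrt d\,\varepsilon$, and define
$$S_\varphi(u)=\sum_{i=1}^d\big[\varphi(u+ae_i)+\varphi(u-ae_i)-2\varphi(u)\big],\qquad S=S_\varphi+S_\psi\le C\varepsilon.$$
At every differentiability point $u$,
$$0\le\varphi(u+z)-\varphi(u)-\langle\nabla\varphi(u),z\rangle\le S_\varphi(u)\qquad\text{for }|z|_1\le a,\tag{A.6}$$
and in particular for $|z|\le3\varepsilon$. Indeed, the middle term is nonnegative and convex in $z$, and is at most $S_\varphi(u)$ at the points $\pm ae_i$. The same holds for $\psi$. Finally, write
$$I=\int G\,d\mathrm U_d,\qquad J=\int|\nabla G|\,d\mathrm U_d,\qquad\Sigma=\int GS\,d\mathrm U_d.$$

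*Step 1: a duality inequality.* Let $\varphi^*(y)=\max_{u\in B}\{\langle u,y\rangle-\varphi(u)\}$, define $\psi^*$ likewise, and put $g=\psi^*-\varphi^*$.

Let $v\in\mathbb S_d$ be a differentiability point of $\varphi$ and $\psi$. Let $u\in\overline{\mathbb S}_d$ with $|u-v|\le\varepsilon$, and $y\in\partial\varphi(u)$. Consider the affine function
$$A(z)=\varphi(u)+\langle y,z-u\rangle-\varphi(v)-\langle\nabla\varphi(v),z-v\rangle.$$
We have $A(u)\ge0$ and, by (A.6), $A(z)\le S_\varphi(v)$ for $|z-v|\le3\varepsilon$. Thus, for $|z-v|\le\varepsilon$,
$$A(z)=2A(u)-A(2u-z)\ge-S_\varphi(v).$$
Such a $z$ lies in $B$, and $\varphi^*(y)=\langle u,y\rangle-\varphi(u)$. Using (A.6) for $\psi$, we obtain
$$g(y)\ge\varphi(u)+\langle y,z-u\rangle-\psi(z)\ge h(v)+\langle\nabla h(v),z-v\rangle-S(v).$$
Maximizing over $z$ gives $g(y)\ge h(v)+\Gamma(v)$, where $\Gamma=\varepsilon|\nabla h|-S$. By symmetry, $g(y')\le h(v)-\Gamma(v)$ whenever $y'\in\partial\psi(u')$ with $u'\in\overline{\mathbb S}_d$ and $|u'-v|\le\varepsilon$.

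Glue each of the two given couplings to a $W_\infty$-optimal coupling of its first marginal with $\mathrm U_d$. This yields
$$\int e^{\lambda g}\,d\nu\ge\int Ge^{\lambda\Gamma}\,d\mathrm U_d,\qquad\int e^{\lambda g}\,d\nu'\le\int Ge^{-\lambda\Gamma}\,d\mathrm U_d.$$
We have $\sinh(p-q)\ge p-2q$ for $p\ge0$ and $0\le q\le1$. Since $\lambda S\le1$ for small $\kappa$, it follows that
$$\varepsilon J\le2\lambda\Sigma+\frac12\int e^{\lambda g}\,d(\nu-\nu').\tag{A.7}$$

*Step 2: the term $\Sigma$.* Write $\Delta_iF=F(\cdot+ae_i)-F$. Summation by parts gives
$$\Sigma=-\sum_i\int\Delta_i(G\rho)\,\Delta_i(\varphi+\psi)\,du\le C\varepsilon\sum_i\Big(\int|\Delta_iG|\,\rho\,du+\int G\,|\Delta_i\rho|\,du\Big).$$
By (A.6), $|\Delta_iG|\le C\lambda G(a|\nabla h|+S)$ a.e. The first integral is therefore at most $C(\varepsilon J+\lambda\Sigma)$.

For the second, let $\bar G(t)$ be the mean of $G$ over $t\mathcal S_{d-1}$. Since $\int_0^1\bar G=I$ and $\int_0^1|\bar G'|\le J$, we have $\bar G\le I+J$ on $[0,1]$. Hence $\bar G\le C(I+J)$ on $[0,1+a]$. The function $\Delta_i\rho$ vanishes for $|u|>1+a$, and we split the remaining domain into three parts.

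- On $\{|u|\le2a\}$, $G\le C\bar G(0)$ and the integral of $|\Delta_i\rho|$ is at most $5a$.
- On $\{2a<|u|<1-a\}$, $|\Delta_i\rho|\le Ca|u|^{-d}$.
- On $\{1-a\le|u|\le1+a\}$, $|\Delta_i\rho|\le C$.

In polar coordinates, these bounds give $\int G|\Delta_i\rho|\,du\le C\varepsilon\ell(I+J)$. For small $\kappa$, the term $C\varepsilon\lambda\Sigma$ can be absorbed in the left-hand side, and
$$\Sigma\le C\varepsilon^2\ell\,(I+J).\tag{A.8}$$

*Step 3: the Lipschitz constant of $e^{\lambda g}$.* Let $y$ be a differentiability point of $\varphi^*$ and $\psi^*$. The points $u=\nabla\varphi^*(y)$ and $u'=\nabla\psi^*(y)$ are the corresponding maximizers in $B$, and $\nabla g(y)=u'-u$. For $t\in[0,1]$ and $u_t=(1-t)u'+tu$,
$$\varphi(u_t)-\langle u_t,y\rangle\ge-\varphi^*(y),\qquad\psi(u_t)-\langle u_t,y\rangle\le-(1-t)\psi^*(y)-t\big(\varphi^*(y)+h(u)\big).$$
Subtracting, $h(u_t)\ge(1-t)g(y)+th(u)$. At $t=0$ this shows that $g(y)\le h(u')$, so $g(y)-h(u)\le H$ and $h(u_t)\ge g(y)-tH$. Consequently $G\ge e^{\lambda g(y)-1}$ on a segment in $B$ of length $|\nabla g(y)|/(\lambda H)$.

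Contract this segment towards the origin by the factor $(1-\varepsilon)/(1+\varepsilon)$, and let $T$ be the $\varepsilon$-neighborhood of the result. Then $T\subset\overline{\mathbb S}_d$ and $G\ge ce^{\lambda g(y)}$ on $T$. Choose a unit vector $\mathbf e$ orthogonal to the segment. Since $\lambda H=(2d+3)\ell$, the projection of $T$ on $\mathbf e^\perp$ has $(d-1)$-dimensional volume at least $c\,\varepsilon^{d-2}|\nabla g(y)|/\ell$.

Let $\tilde G=G$ on $\overline{\mathbb S}_d$, and $\tilde G(z)=(2-|z|)_+G(z/|z|^2)$ elsewhere. This function is Lipschitz with compact support. As $\rho\ge c_d$ on $\mathbb S_d$, we have $\int_{\mathbb R^d}|\nabla\tilde G|\le C(I+J)$. Integrating along the lines parallel to $\mathbf e$ that meet $T$ gives
$$e^{\lambda g(y)}|\nabla g(y)|\,\varepsilon^{d-2}/\ell\le C(I+J).$$
This holds for almost every $y$. The locally Lipschitz function $e^{\lambda g}$ therefore has Lipschitz constant at most $C\lambda\ell\varepsilon^{2-d}(I+J)$. Since $W_1(\nu,\nu')\le\varepsilon^d$,
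$$\int e^{\lambda g}\,d(\nu-\nu')\le C\lambda\varepsilon^2\ell\,(I+J).\tag{A.9}$$

*Step 4: conclusion.* By (A.7)–(A.9), $J\le C\kappa(I+J)$, so $J\le C\kappa I$ for small $\kappa$. The $L^1$ Poincaré inequality on $\mathcal S_{d-1}$, valid because $d\ge2$, gives
$$\int|G-I|\,d\mathrm U_d\le\int\big|G(u)-\bar G(|u|)\big|\,d\mathrm U_d(u)+\int_0^1|\bar G(t)-I|\,dt\le CJ\le C\kappa I.$$
For small $\kappa$ it follows that $\mathrm U_d(G\le I/2)<1/2$. Thus $I\le2e^{\lambda h_0}$, where $h_0$ is a median of $h$ under $\mathrm U_d$.

The $3\varepsilon$-neighborhood of any point of $B$ contains a ball of radius $\varepsilon$ lying in $\overline{\mathbb S}_d$. Hence $I\ge c\,\varepsilon^d\max_BG$, and for small $\varepsilon$,
$$\lambda\Big(\max_Bh-h_0\Big)\le d\ell+C\le(d+1)\ell.$$
The hypotheses are symmetric in $\varphi$ and $\psi$, so also $\lambda(h_0-\min_Bh)\le(d+1)\ell$. Adding the two bounds gives $\lambda H\le(2d+2)\ell$, which contradicts the definition of $\lambda$. ∎
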